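\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\lref}[1]{\textbf{Lemma~\ref{#1}}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Convergence Time of a Fully Symmetric PCA Learning Rule for
Small and for Orthonormal Initial Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
M\"oller derived a learning rule for principal component analysis
(PCA) in which all units perform the same computation, and reported
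that it slows down if principal eigenvalues are close. For a complete
network with orthonormal weights, the rule coincides with Wegner's
flow. We study the global convergence time of the averaged rule and
find that it is governed by the initial weights.

From small Gaussian weights, the identical units become active one at
a time. Let the covariance matrix be positive definite with norm at
most $1$, and let each of the $m$ principal eigenvalues exceed the
next eigenvalue by at least $\delta$. For a suitable initial variance,
the unmodified rule finds the $m$ principal eigenvectors to accuracy
$\eps$, with probability $1-p$, in a time of order
$\delta^{-1}\ln(1/(\delta\eps))$. For fixed $m$, the prefactor is
polynomial in the dimension, the condition number, and $1/p$ (the
degree is exponential in $m$). From orthonormal weights, already two
units can need a time of order $\delta^{-2}$.

Orthonormal weights can be much slower still. We construct covariance
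matrices with eigenvalues $1$ and $2$ and with rational entries of a
fixed denominator for which a complete network, started at the
identity matrix, converges to an eigenbasis, but only after a time
which exceeds a tower of exponentials of height proportional to the
dimension. A variant with distinct eigenvalues delays the first
principal eigenvector in the same way. These instances are special,
not generic.
\end{abstract}

\tableofcontents

\section{Introduction}

Most neural networks for principal component analysis tell their units
apart in advance, either by arranging them in a hierarchy
\citep{Sanger89} or by giving them distinct weight factors
\citep{Xu93}. \citet{Moeller20a} showed how to avoid both. By
maximizing the sum of the squared output variances he obtained a fully
symmetric rule, called N2S. On the Stiefel manifold, its objective
function has local maxima only at the principal eigenvectors. It also
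has additional, unstable fixed points in which several units with
equal variance mix several eigenvectors, for example through a
Hadamard matrix.

That work leaves the speed of the rule open and raises two concerns.
The rule was slow in simulations with close eigenvalues, which led
\citet{Moeller20b} to modify the objective function. Moreover, the
additional fixed points might delay learning. Both concerns involve
the entire trajectory and cannot be settled at the attractor.

The global behavior of several classical rules is well understood,
see \citet{Yan94}, \citet{Chou19}, and \citet{Liu22}. Less is known
for N2S. With as many units as inputs and orthonormal weights, N2S is
the flow of \citet{Chu90} and \citet{Wegner94}, which is used to
diagonalize Hamiltonians and underlies the quantum algorithms of
\citet{Gluza22}. For this case and distinct eigenvalues, \citet{Li26}
prove convergence from a Haar-distributed basis with probability one.
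We know of no earlier bound on the global convergence time of N2S with
$m\geq2$ units which is polynomial in the dimension and the inverse
gap, and of no superpolynomial lower bound for instances on which it
succeeds.

We address both concerns. The slowdown for close eigenvalues can be
removed without changing the rule. From small random weights, N2S
performs a deflation on its own, and the time is linear in the inverse
gap up to a logarithm. For a fixed number of units it is polynomial in
the dimension and the condition number (Theorem~\ref{thm_fast}). The
additional fixed points, on the other hand, can delay a complete
network with specially structured orthonormal weights by more than any
fixed iterate of the exponential function of the dimension
(Theorems~\ref{thm_slow} and~\ref{thm_distinct}).

Stepwise learning from small weights is known from linear networks
\citep{Saxe14} and from tensor decomposition \citep{Ge21}. The
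difficulty here is that, for a small gap, a unit reaches full length
long before it is aligned with an eigenvector, and then drags the
remaining units along while it turns. Chains of saddles with growing
passage times were used by \citet{Du17} to obtain exponential bounds
for a specially designed objective function, and the much faster
growth caused by degenerate saddles is familiar from heteroclinic
cycles \citep[see e.g.][]{Kleptsyn06}. We show that M\"oller's
objective function contains chains of this degenerate kind.

Section~\ref{sec_rules} recalls the learning rules.
Section~\ref{sec_fast} treats small weights and section~\ref{sec_slow}
orthonormal weights. Section~\ref{sec_comparison} compares the results
with each other and with Xu's rule. Auxiliary statements are proved in
the appendix. We only consider averaged rules in continuous time.

\section{Abbreviations}

\begin{description}
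\item[PCA] Principal Component Analysis
\item[N2S, NSC, NSE, NL] the fully symmetric rules of \citet{Moeller20a}
\item[M2S] the modified rule of \citet{Moeller20b}
\item[TwJ2S] rule (15a) of \citet{Xu93}, which has fixed weight factors
\end{description}

\section{Notation}

The $n\times n$ covariance matrix $C$ has eigenvalues
$\lambda_1\geq\ldots\geq\lambda_n>0$ and orthonormal eigenvectors
$v_a$. We put $\lambda_{n+1}=0$. The columns $w_j$ of the $n\times m$
matrix $W$ are the weight vectors of $m\leq n$ units. The network is
\emph{complete} if $m=n$. The operator $\dg$ sets all off-diagonal
elements to zero. We write
\[
  H=W^TCW,\qquad D=\dg\{H\},\qquad d_j=H_{jj},
\]
and $[X,Y]=XY-YX$. The Euclidean, spectral, and Frobenius norms are
$|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The vectors $e_a$ form the
standard basis.

For $K\geq2$, $\poly(K)$ denotes a power of $K$ with an absolute
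exponent which may change between occurrences. A term of norm at most
$\poly(K)\,h$ is written $O_K(h)$. A hypothesis $h\leq1/\poly(K)$
refers to a sufficiently large exponent. The tower function is given
by $\tow(0)=1$ and $\tow(k+1)=e^{\tow(k)}$.

\section{Learning Rules}\label{sec_rules}

With unit time constant, N2S reads
\begin{equation}\label{eq_N2S}
  \dot W=F(W):=CWD-WDW^TCW.
\end{equation}
No back-projection is applied. The equation keeps its form under
$C\to Q^TCQ$, $W\to Q^TW$ for orthogonal $Q$. We may therefore work
with a diagonal $C$ or, for orthogonal $W(0)$, with $W(0)=I$.

For a complete network with orthogonal $W$ we obtain
\begin{equation}\label{eq_wegner}
  \dot W=W[H,D],\qquad \dot H=[H,[H,D]].
\end{equation}
Thus $W$ stays orthogonal and $H$ follows Wegner's flow. Adding a
multiple of $I$ to $C$ has no effect on $W(t)$ in (\ref{eq_wegner}).
On orthogonal matrices, the right-hand sides of NSC, NL, NSE, and M2S
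equal that of N2S times $1$, $1$, $\frac12$, and $1+\alpha$,
respectively, where $\alpha$ is the penalty weight of M2S. The results
of section~\ref{sec_slow} therefore hold for all these rules, up to
these factors.

\section{Convergence from Small Initial Weights}\label{sec_fast}

\subsection{Introduction}

\begin{theorem}\label{thm_fast}
There is an absolute constant $E$ with the following property. Let
$\lambda_1\leq1$, $\lambda_n\geq1/\kappa$, and
$\lambda_a-\lambda_{a+1}\geq\delta>0$ for $a=1,\ldots,m$. Let $0<p<1$,
$0<\eps\leq\frac13$, and $c=(2n\kappa/p)^{E^m}$. Let the elements of
$W(0)$ be independent centered Gaussian variables with standard
deviation $0<\sigma\leq1$, where
\begin{equation}\label{eq_sigma}
  \sigma^{-2}\geq\frac{c}{\delta}\,\ln\frac{1}{\sigma\eps}.
\end{equation}
Then, with probability at least $1-p$, there is a signed permutation
matrix $P$ such that the solution of (\ref{eq_N2S}) satisfies
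\[
  \|W(t)P-(v_1,\ldots,v_m)\|_F\leq\eps
  \qquad\text{for all } t\geq c\,\sigma^{-2}.
\]
\end{theorem}

The choice $\sigma^{-2}=2c\,\delta^{-1}\ln(c/(\delta\eps))$ satisfies
(\ref{eq_sigma}) and gives the time
$2c^2\delta^{-1}\ln(c/(\delta\eps))$.

The mechanism is as follows. Since $F$ is cubic near zero, a small
unit waits for a time of order $\sigma^{-2}$ and then grows abruptly.
The random waiting times differ by amounts of order $\sigma^{-2}$ as
well. By (\ref{eq_sigma}), the first unit thus has time to find $v_1$
at the speed of a single Oja unit before the second one grows. It then
stays locked at $v_1$, and the process repeats in the orthogonal
complement. We have to follow the waiting units through these $m$
stages and show that they retain enough randomness. Since the law of
$W(0)$ is rotation invariant, we take $C$ to be diagonal with
descending elements.

\subsection{Idealized Stage}

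In this and the next subsection, $C$ is a diagonal matrix of size at
most $n$ with diagonal elements in $[1/\kappa,1]$. Its first diagonal
element is $\lambda\geq\delta$, and all others are at most
$\lambda-\delta$. We assume $K\geq2n\kappa$.

In the variables $y=w_j/\sigma$ and $\tau=\sigma^2t$, a waiting unit
approximately follows
\begin{equation}\label{eq_free}
  dy/d\tau=(y^TCy)\,Cy.
\end{equation}
We denote the flow by $\phi_\tau$. Its trajectories have the form
$e^{Cs}y$, so the solution starting at $y\neq0$ blows up at the time
\begin{equation}\label{eq_B}
  B(y)=\int_0^\infty\frac{ds}{y^TCe^{2Cs}y}.
\end{equation}
We call a matrix $Y$ with at most $n$ columns $y_j$
\emph{$K$-regular} if all its elements have modulus in $[1/K,K]$ and
the numbers $B(y_j)$ differ pairwise by at least $1/K$. The
\emph{winner} is the index $k$ with the smallest $B(y_k)$.

A single unit, in its own time $s$ with $ds=w^TCw\,dt$, follows the
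rule $w'=Cw-(w^TCw)w$ of \citet{Oja82}. The solution with initial
value $w_0$, $0<|w_0|\leq\frac12$, is
\begin{equation}\label{eq_oja}
  \bar w(s)=\frac{e^{Cs}w_0}{\sqrt{\bar g(s)}},\qquad
  \bar g(s)=1-|w_0|^2+|e^{Cs}w_0|^2 .
\end{equation}
With $u=\bar w/|\bar w|$ and $\beta=\sqrt{1-|\bar w|^2}$ we define an
orthogonal matrix $R(s)$ by
\begin{equation}\label{eq_R}
  R'=(1-\beta)(u'u^T-uu'^T)R,\qquad R(0)=I.
\end{equation}
According to \lref{lem_transport}, $R$ describes how an active unit
drags the waiting units along.

We fix a duration $S>0$. Let $\Gamma(y)$ be the matrix $R(S)$ for
$w_0=\sigma y$ with its first row deleted. Its rows are orthonormal.
The \emph{idealized stage} maps a regular matrix $Y$ with winner $k$
to
\begin{equation}\label{eq_stage}
  \cF(Y)=\bigl(\Gamma(y_k)\,\phi_{B(y_k)}(y_j)\bigr)_{j\neq k},
\end{equation}
which has one row and one column less. Suppose that $Y$ is $K$-regular
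and that $\sigma$ and $\|\tilde Y-Y\|$ are at most $1/\poly(K)$. By
\lref{lem_free} and \lref{lem_transport}, $\tilde Y$ is then
$2K$-regular with the same winner, and
\begin{equation}\label{eq_lipschitz}
  \|\cF(\tilde Y)-\cF(Y)\|\leq\poly(K)\,\|\tilde Y-Y\|.
\end{equation}
It is essential that this bound depends neither on $S$ nor on
$\delta$.

\subsection{Analysis of a Single Stage}

\begin{proposition}\label{prop_stage}
Let $\sigma\leq\eta\leq1/\poly(K)$, $S=\eta/\sigma^2$, and
$\delta S\geq4\ln(1/\sigma)$. Suppose that $\|W\|\leq1$ and
$\|\dot W-F(W)\|_F\leq\rho\leq\sigma^6$ for $t\geq0$, and that
$W(0)=\sigma Y$ where $Y$ is $K$-regular with winner $k$. Then there
is a time $t'\leq\poly(K)\sigma^{-2}$ at which
\begin{equation}\label{eq_newlock}
  \lambda-d_k\leq e^{-\delta S/4}+8\kappa\rho/\delta,
\end{equation}
and at which $W$, without its first row and its column $k$, equals
$\sigma(\cF(Y)+O_K(\eta))$.
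\end{proposition}

\begin{proof}
We write $w=w_k$, $d=d_k$, $B=B(y_k)$, and $s=\int_0^td\,dt$. We work
on the largest initial time interval on which $s\leq S$ and
\begin{equation}\label{eq_boot}
  \sigma^2t\leq B+\frac1{2K},\qquad
  |w|\geq\frac{\sigma}{2K},\qquad
  |w_j|\leq2\kappa^2K\sigma\quad(j\neq k).
\end{equation}
There we have $t=O_K(\sigma^{-2})$. We will see that the three
inequalities remain strict, so the interval ends at a time $t'$ with
$s=S$.

\emph{The winner.} By (\ref{eq_boot}),
$\dot w=d\,(Cw-dw)+O_K(\sigma^4|w|)$. Put
$g=\exp(2\int_0^sd\,ds)$ and $\omega=\sqrt g\,w$. Then
$\omega'=C\omega+\xi$, where
$\int|\xi|/|\omega|\,ds=O_K(\sigma^4t)=O_K(\sigma^2)$. Gronwall's
inequality gives
\[
  |\omega-e^{Cs}w(0)|
  \leq\poly(K)\,\sigma^2e^{\lambda s}|w(0)|
  \leq\poly(K)\,\sigma^2|e^{Cs}w(0)|,
\]
since the first element of $y_k$ has modulus at least $1/K$. Now
$g'=2\omega^TC\omega$, and $\bar g$ from (\ref{eq_oja}) with
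$w_0=w(0)$ obeys the same equation with $e^{Cs}w(0)$ in place of
$\omega$. Hence $g=\bar g\,(1+O_K(\sigma^2))$ and
\begin{equation}\label{eq_winner}
  w=\bar w+O_K(\sigma^2|\bar w|).
\end{equation}
As $|\bar w|$ increases, the second inequality in (\ref{eq_boot}) is
strict. Inserting (\ref{eq_oja}) and (\ref{eq_winner}) into
$t=\int ds/d$ and using $\sigma^2S=\eta$, we get
\begin{equation}\label{eq_clock}
  \sigma^2t=B-B(e^{Cs}y_k)+O_K(\eta).
\end{equation}
Thus the first inequality is strict as well.

\emph{The waiting units.} For $y=w_j/\sigma$ with $j\neq k$ we have
\begin{equation}\label{eq_waiting}
  dy=(y^TCy)Cy\,d\tau-ww^TCy\,ds+O_K(\sigma^2)\,d\tau.
\end{equation}
Define $s_1$ by $|e^{Cs_1}y_k|^2=1/\sigma$. Then $0<s_1<S$, since
$e^{\lambda S}\geq\sigma^{-4}$. Up to $s_1$ we have
$\int|w|^2ds=O_K(\sigma)$, so the last two terms of
(\ref{eq_waiting}) have the total size $O_K(\sigma)$. By
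\lref{lem_free}, $y=\phi_\tau(y_j)+O_K(\sigma)$ and
$|\phi_\tau(y_j)|\leq\kappa\sqrt K$ in this phase.

For $s\geq s_1$, \lref{lem_free} gives
$B(e^{Cs}y_k)\leq\kappa^2\sigma$, so $\tau=B+O_K(\eta)$ by
(\ref{eq_clock}). The second phase therefore starts at
$y=\phi_B(y_j)+O_K(\eta)$, and the first and the last term of
(\ref{eq_waiting}) contribute only $O_K(\eta)$ to it. The linear
equation $y'=-ww^TCy$ does not increase $y^TCy$, whatever $w(s)$ is,
so its propagators have norm at most $\sqrt\kappa$. This makes the
third inequality in (\ref{eq_boot}) strict.

By variation of constants and (\ref{eq_winner}), replacing $w$ by
$\bar w$ changes the propagator by $O_K(\sigma^2S)=O_K(\eta)$.
Starting it at $0$ instead of $s_1$ changes it by $O_K(\sigma)$. With
$\Psi$ from \lref{lem_transport} we conclude that
\[
  w_j(t')/\sigma=\Psi(S)\,\phi_B(y_j)+O_K(\eta).
\]
For $s\geq S/2$ we have $e^{-\lambda s}\leq e^{-\delta s}\leq\sigma^2$.
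By (\ref{eq_oja}), both $u$ and $\bar w$ then equal
$\pm e_1+O_K(\sigma^2)$. So \lref{lem_transport} shows that $\Psi(S)$
without its first row is $\Gamma(y_k)+O_K(\sigma^2)$. This proves the
statement on the waiting units.

\emph{Final approach.} Let $\Delta=\lambda-d\geq0$. On $[S/2,S]$ we
have $\Delta=O_K(\sigma^2)$ and $\sigma^2=\eta/S\leq\eta\delta$. Hence
$\Delta\leq\delta/2$, $d\geq1/(2\kappa)$, and $d_j\leq d/2$ fo r
$j\neq k$. From $\|W\|\leq1$ we get
$\sum_{j\neq k}H_{jk}^2\leq|Cw|^2-d^2$, and therefore
\[
  \dot d\geq2d\,(|Cw|^2-d^2)-2\sum_{j\neq k}d_jH_{jk}^2-2\rho
  \geq d\,(|Cw|^2-d^2)-2\rho .
\]
The polynomial $(\lambda-x)(\lambda-\delta-x)$ is non-negative at the
eigenvalues of $C$ and at $0$. Averaging it with the weights
$(e_a^Tw)^2$ and $1-|w|^2$ gives Temple's inequality
$|Cw|^2-d^2\geq\Delta(\delta-\Delta)$. Consequently,
$d\Delta/ds\leq-\delta\Delta/2+4\kappa\rho$ on $[S/2,S]$, which yields
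(\ref{eq_newlock}).
\end{proof}

\subsection{Regularity of the Idealized Stages}

We return to the full covariance matrix. Let $Y_0=W(0)/\sigma$ and
$Y_{r+1}=\cF(Y_r)$, where stage $r$ uses the matrix
$\diag\{\lambda_{r+1},\ldots,\lambda_n\}$. Put $K_{-1}=2n\kappa/p$ and
$K_r=K_{r-1}^{E_0}$.

\begin{proposition}\label{prop_regular}
Let the absolute constant $E_0$ be large enough, and let
$\sigma\leq1/\poly(K_{m-1})$. With probability at least $1-p$, the
matrix $Y_r$ is $K_r$-regular for all $r=0,\ldots,m-1$.
\end{proposition}

\begin{proof}
It suffices to bound by $p/m$ the probability that regularity first
fails at stage $r$. We write $K=K_{r-1}$ and note that $m^r\leq K$,
$1/p\leq K$, and $K_0\cdots K_{r-1}\leq K^2$.

Fix one of the at most $m^r$ possible sequences of winners of the
earlier stages, and condition on their columns of $Y_0$. The other
columns remain independent standard Gaussian vectors. The fixed
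columns alone determine the blow-up times $B_i$ and the matrices
$\Gamma_i$, $i<r$, in (\ref{eq_stage}); if these are undefined, the
sequence cannot occur. All other columns are transformed by the same
map
\[
  \Phi=\Gamma_{r-1}\circ\phi_{B_{r-1}}\circ\cdots\circ
  \Gamma_0\circ\phi_{B_0}.
\]
If the earlier stages are regular with these winners, each other
column lies in the set $\cA$ of vectors whose image $y$ at every stage
$i<r$ has elements of modulus in $[1/K_i,K_i]$ and satisfies
$B(y)\geq B_i+1/K_i$. For $r=0$ we take the identity for $\Phi$ and
$\cA=[-K^4,K^4]^n$. This set contains all columns except with
probability at most $p/(3m)$.

By \lref{lem_free}, the map $\Phi$ and its first two derivatives are
bounded by $\poly(K)$ within distance $1/\poly(K)$ of $\cA$. The
Jacobian $J$ of $\Phi$ satisfies $|J^Tx|\geq|x|$ for all $x$, because
each of its factors does. Thus \lref{lem_gauss} applies to each
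component of $\Phi$. After a sum over elements and winner sequences,
we obtain some $K'=\poly(K)$ such that the event that an element of
$Y_r$ has modulus outside $[1/K',K']$ contributes at most $p/(3m)$.

On the part of $\cA$ where all components of $\Phi$ lie in this range,
\lref{lem_free} shows that $B\circ\Phi$ satisfies the hypotheses of
\lref{lem_gauss} with $\poly(K')$ in place of $K$. For each pair of
columns we condition on one and apply the lemma to the other. The
event that two blow-up times differ by less than $1/\poly(K')$ thus
contributes at most $p/(3m)$. All exponents are absolute, so $E_0$ can
be chosen independently of $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_fast}}

Choose $\eta=1/\poly(K_{m-1})$ and $S=\eta/\sigma^2$, and put
\[
  \zeta=\sigma\eps,\qquad \ell_r=8\cdot4^{m-r},\qquad
  \nu_r=\zeta^{\ell_r}.
\]
If $E$ is large enough, (\ref{eq_sigma}) implies $\sigma\leq\eta$,
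$\sigma^2\leq\delta$, and $\delta S\geq4\ell_0\ln(1/\zeta)$. We work
on the event of Proposition~\ref{prop_regular}. Then
$\|W(0)\|\leq1$, so $\|W(t)\|\leq1$ for all $t$ by
\lref{lem_monotone}. Let $\Delta_a(t)$ be
$\lambda_1+\ldots+\lambda_a$ minus the sum of the $a$ largest
variances $d_j(t)$.

We show by induction on $r\leq m$ that there is a time
$t_r\leq\poly(K_{r-1})\sigma^{-2}$ with two properties:
\begin{enumerate}
\item $\Delta_a(t_r)\leq\nu_r$ for $a=1,\ldots,r$.
\item If $W'$ denotes $W$ without its first $r$ rows and without the
  $r$ units of largest variance, then
  $\|W'(t_r)/\sigma-Y_r\|\leq\poly(K_{r-1})\,\eta$.
\end{enumerate}
For $r=0$ we take $t_0=0$. Assume both properties for some $r$. By
\lref{lem_monotone} the first one persists for all $t\geq t_r$, and
\lref{lem_lock} gives, after a signed permutation of the units,
\begin{equation}\label{eq_locked}
  \left\|W(t)-\begin{pmatrix}I_r&0\\0&W'(t)\end{pmatrix}\right\|_F
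  \leq\sqrt{5n\nu_r/\delta}\leq\tfrac18\,\zeta^{\ell_r/2-2}.
\end{equation}
By continuity, the signed permutation does not change with $t$. For
$r=m$, the right-hand side is at most $\zeta^2\leq\eps$, and
$t_m\leq c\sigma^{-2}$. This is the claim of the theorem.

Let $r<m$. On the set $\|W\|\leq1$, the map $F$ has Lipschitz constant
at most $8$ in the Frobenius norm, and it acts blockwise on
block-diagonal matrices. By (\ref{eq_locked}), $W'$ therefore obeys
N2S for $\diag\{\lambda_{r+1},\ldots,\lambda_n\}$ up to an error
$\rho=\zeta^{\ell_r/2-2}\leq\sigma^6$. The matrix $W'(t_r)/\sigma$ is
$2K_r$-regular, so Proposition~\ref{prop_stage} applies. It yields a
time $t_{r+1}\leq t_r+\poly(K_r)\sigma^{-2}$ at which
\[
  \Delta_{r+1}\leq\nu_r+e^{-\delta S/4}+8\kappa\rho/\delta
  \leq3\,\zeta^{\ell_r/2-5}\leq\zeta^{\ell_r/4}=\nu_{r+1},
\]
where we used $\ell_r\geq32$. This is the first property. By
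Proposition~\ref{prop_stage} and (\ref{eq_lipschitz}), the errors
$h_r$ in the second property satisfy
$h_{r+1}\leq\poly(K_r)(h_r+\eta)$. Since $K_0\cdots K_r\leq K_r^2$, we
get $h_{r+1}\leq\poly(K_r)\eta$ with an exponent independent of $r$.
\qed

\section{Convergence from Orthonormal Initial Weights}\label{sec_slow}

\subsection{Introduction}

In this section the network is complete and $W$ is orthogonal.

\begin{theorem}\label{thm_slow}
For every $k\geq1$ and $n=12(2k+1)$ there is a covariance matrix $C$
with eigenvalues $1$ and $2$ such that $1740\,C$ is an integer
block-tridiagonal matrix with blocks of size $12$, and such that the
solution of N2S with $W(0)=I$ has the following properties.
\begin{enumerate}
\item $W(t)$ converges to an orthonormal basis of eigenvectors of $C$.
\item For all $t\leq\tow(k)$, twelve of the units have at least one
  third of their squared length in each of the two eigenspaces.
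\end{enumerate}
The second property holds up to $t=10^{14}$ for $n=60$, and up to
$t=10^{10^{13}}$ for $n=84$.
\end{theorem}

The delay does not depend on multiple eigenvalues.

\begin{theorem}\label{thm_distinct}
For every $k\geq1$ and $n=4k+1$ there is a rational covariance matrix
$C$, with a common denominator $O(n)$ and with eigenvalues in $[1,10]$
which differ pairwise by at least $1/(3n)$, such that the following
holds for the solution of N2S with $W(0)=I$. One unit converges to
$\pm v_1$, but $|v_1^Tw_j(t)|\leq\frac12$ for all units $j$ and all
$t\leq\tow(k)$.
\end{theorem}

In Theorem~\ref{thm_distinct}, the other units converge to mixtures of
eigenvectors.

\subsection{Preparatory Computations}

We partition the indices $1,\ldots,n$ into \emph{sites}. Let $U$ be
block-diagonal with one block per site, each block being a Hadamard
matrix scaled to be orthogonal. We only need the orders $1$, $4$, and
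$12$. Let $\Lambda$ be a diagonal covariance matrix. Then $U$ is a
fixed point of the type described by \citet{Moeller20a}.

We select disjoint pairs of indices, each pair joining two different
sites, and let $R(\varphi)$ be the product of the plane rotations in
these pairs. Consider $W=R(\varphi)U$ and put $G=R^T\Lambda R$, so
that $H=U^TGU$. The block of $G$ belonging to a site is diagonal.
Hence all units of a site have the same variance, namely the mean of
the diagonal elements of $G$ in this site. In particular, $D$ commutes
with $U$, and (\ref{eq_wegner}) turns into $\dot R=R\,[G,D]$. The
matrix $[G,D]$ is supported on the selected pairs, so the family
$R(\varphi)U$ is invariant.

Take a pair with eigenvalues $\lambda_+>\lambda_-$ and an angle
$\varphi\in(0,\pi/2)$. Let $d_+$ and $d_-$ be the variances of the
corresponding sites. Its angle obeys
\[
  \dot\varphi=-(\lambda_+-\lambda_-)(d_+-d_-)\sin\varphi\cos\varphi .
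\]
With $p=\cos^2\varphi$, $q=1-p$, and $z=p/q$, the two diagonal
elements of $G$ are $p\lambda_\pm+q\lambda_\mp$, and
\begin{equation}\label{eq_odds}
  \frac{d}{dt}\ln z=2(\lambda_+-\lambda_-)(d_+-d_-).
\end{equation}
In both constructions we start all pairs at $z=1/144$, where
$\cos^2\varphi=1/145$ and $\sin\varphi\cos\varphi=12/145$. Finally we
pass to $C=H(0)$ and $W(0)=I$.

\subsection{Proof of Theorem~\ref{thm_slow}}\label{sec_two}

We take sites $0,\ldots,L$ of size $12$, with $L=2k$. The matrix
$\Lambda$ equals $2$ on even sites and $1$ on odd sites. For
$j=1,\ldots,L$, \emph{bond} $j$ consists of four pairs which join the
sites $j-1$ and $j$. They obey the same equation and thus keep a
common angle. The matrix $C$ is block-tridiagonal with denominator
$12\cdot145=1740$.

Put $p_0=p_{L+1}=1$. The variance of site $i$ is
$2-(q_i+q_{i+1})/3$ for even $i$ and $1+(q_i+q_{i+1})/3$ for odd $i$.
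Equation (\ref{eq_odds}) becomes
\begin{equation}\label{eq_chain}
  \frac{d}{dt}\ln z_j=\tfrac23\,(p_{j-1}+2p_j+p_{j+1}-1).
\end{equation}
As long as the three values of $p$ are small, $z_j$ decays
exponentially. When one neighbor has reached $p=1$, the constant term
cancels exactly, and $z_j$ has to grow back according to
$\dot z_j\approx\frac43z_j^2$. A wait of length $T$ is thus followed
by a wait which is exponential in $T$.

\emph{Convergence.} The right-hand side of (\ref{eq_chain}) is at
least $\frac23(2p_j-q_{j-1})$. Suppose that $q_{j-1}$ is integrable
over $t\geq0$, as is true for $j=1$. Then $\ln z_j$ is bounded below,
so $p_j$ is bounded away from zero. Hence $\ln z_j$ grows at least
linearly, and $q_j$ decays exponentially. By induction all angles tend
to zero. So $W\to U$, and each column of $U$ is an eigenvector of
$\Lambda$.

\emph{Delay.} For $j=1,\ldots,k$ let $Z_j$ be the maximum of $z_i$
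over the window $j\leq i\leq2k+1-j$. Each bond of a window has a
neighbor in the same window, and $p_i\leq z_i$. So the bracket in
(\ref{eq_chain}) is at most $3Z_j$ there, and $\dot Z_j\leq2Z_j^2$
almost everywhere. A bond of window $j+1$ has both neighbors in window
$j$. If $Z_j\leq1/12$, its bracket is at most $-2/3$, so
$\dot Z_{j+1}\leq-\frac49Z_{j+1}$.

\lref{lem_tower} with $A_1=2$ and $A_2=\frac49$ shows that
$Z_k\leq1/12$ up to a time $T_k\geq\tow(k)$. Its recursion gives
$T_1\geq66$, $T_2>3\cdot10^{14}$, and $T_3>10^{10^{13}}$. Each unit of
site $k$ has the squared length $(q_k+q_{k+1})/3$ in the eigenspace of
the neighboring sites. Up to $T_k$, this value lies in
$[\frac8{13},\frac23]$.
\qed

\medskip
The initial angles need no tuning, since the argument applies to any
$2k$ consecutive bonds with $z\leq1/144$ inside a longer chain. If the
$L$ bond angles are independent and uniform on $(0,\pi/2)$, each bond
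meets this condition with probability $\frac2\pi\arctan\frac1{12}>e^{-3}$.
With probability tending to one, there is then such a run for
$k=\lfloor(\ln L)/7\rfloor$, and the delay exceeds $\tow(k)$.

\subsection{Proof of Theorem~\ref{thm_distinct}}

We take sites $0,\ldots,k-1$ of size $4$ and a site $k$ of size $1$.
Bond $j=1,\ldots,k$ is a single pair joining the sites $j-1$ and $j$.
We call site $i$ \emph{upper} if $k-i$ is even and \emph{lower}
otherwise. With $b_j=(j-k)/(12k)$, bond $j$ gets the eigenvalue
$b_j+4$ in its upper site and $b_j$ in its lower site. One unpaired
index of site $0$ gets the eigenvalue $b_0+4$ if this site is upper
and $b_0$ if it is lower.

Two indices remain in each site $i<k$. We give them eigenvalues with
the sum $-b_i-b_{i+1}$ in an upper site and $-4-b_i-b_{i+1}$ in a
lower site. The first of the two is chosen among the $12k$ multiples
of $1/(12k)$ in $(0,1]$. Fewer than $8k$ of these choices would lead
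to a repeated eigenvalue, so all eigenvalues can be made distinct.
They are multiples of $1/(12k)$ in $[-5,4]$, and the largest one
belongs to site $k$. Adding $6I$ does not affect the dynamics and
gives the required spectrum. The denominator of $C$ divides
$4\cdot145\cdot12k$.

Put $p_0=1$. Before the shift, the variance of site $i<k$ is
$p_i+p_{i+1}$ if it is upper and $1-p_i-p_{i+1}$ if it is lower. The
variance of site $k$ is $4p_k$. Equation (\ref{eq_odds}) gives
\begin{align*}
  \tfrac{d}{dt}\ln z_j&=8\,(p_{j-1}+2p_j+p_{j+1}-1)\qquad(j<k),\\
  \tfrac{d}{dt}\ln z_k&=8\,(p_{k-1}+5p_k-1).
\end{align*}
As in section~\ref{sec_two}, all angles tend to zero, so the unit of
site $k$ converges to $\pm v_1$. For $Z_j=\max_{i\geq j}z_i$ we have
$\dot Z_j\leq40Z_j^2$, and $\dot Z_{j+1}\leq-4Z_{j+1}$ whenever
$Z_j\leq1/12$. By \lref{lem_tower} with $A_1=40$ and $A_2=1$, we have
$p_k\leq1/13$ up to the time $\tow(k)$. The overlap with $v_1$ has
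modulus $\sqrt{p_k}$ for the unit of site $k$ and $\sqrt{q_k}/2$ for
the units of site $k-1$. It vanishes for all other units.
\qed

\section{Comparison of Convergence Times}\label{sec_comparison}

\subsection{Dependence on the Gap}

In (\ref{eq_wegner}) we may subtract $\frac12(\lambda_1+\lambda_n)I$
from $H$ and $D$. This gives
$\|\dot W\|\leq\frac12(\lambda_1-\lambda_n)^2$. For $m=n=2$ and
$\lambda_1-\lambda_2=\delta$, orthonormal weights at a fixed distance
from the eigenvectors therefore need a time of order at least
$\delta^{-2}$. Theorem~\ref{thm_fast} reduces this to
$\delta^{-1}\ln(1/\delta)$ for the same rule. The exponent of $\delta$
in the theorem cannot be improved in general: for $m=1$, $n=2$, and
$|w|\leq1$, the direction of $w$ turns with speed at most $\delta/2$.

\subsection{Fixed Weight Factors}

The instances of Theorem~\ref{thm_slow} are easy for TwJ2S, which on
orthogonal matrices reads $\dot W=W[H,\Theta]$. Take
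$\Theta=\diag\{j/n\}$. The projector $\Pi=H-I$ obeys
\begin{equation}\label{eq_projector}
  \dot\Pi=(I-\Pi)\Theta\Pi+\Pi\Theta(I-\Pi),
\end{equation}
so its range is $e^{\Theta t}$ applied to the range of $\Pi(0)$. The
latter has a reduced echelon basis $e_j+\sum_{i<j}c_{ij}e_i$. The
coefficients are ratios of minors of the integer matrix
$1740\,\Pi(0)$, so $|c_{ij}|\leq1740^n$ by Hadamard's inequality. At
time $t$ they have shrunk by at least the factor $e^{-t/n}$. TwJ2S
thus reaches accuracy $\eps$ in time $O(n^2+n\ln(1/\eps))$.

\subsection{Perturbed Instances}

A very small random perturbation also removes the delay in
Theorem~\ref{thm_slow}. For $x\in\mathbb{R}^n$, let $\Pi_x$ project
onto the range of $e^{\diag\{x_j\}}\Pi(0)$. By (\ref{eq_projector})
with $\Theta=\dg\{\Pi\}$, N2S moves within this family according to
$\dot x_j=(\Pi_x)_{jj}\in[0,1]$. This vector field has the divergence
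$2\sum_j\Pi_{jj}(1-\Pi_{jj})=2\off(\Pi)$, where $\off$ is the sum of
the squared off-diagonal elements. It does not increase along
(\ref{eq_wegner}). Let $x(0)$ be uniform in $[0,h]^n$. Since
$x(t)\in[0,h+t]^n$, Liouville's formula gives
\[
  \Pr\{\off(\Pi_{x(t)})\geq\eps\}\leq e^{-2\eps t}\,(1+t/h)^n .
\]
A time polynomial in $n$ and $1/\eps$ therefore suffices with high
probability, even for $h=2^{-n}$.

\section{Unresolved Issues}

\subsection{Major Issues}

The exponent in Theorem~\ref{thm_fast} grows exponentially with $m$,
because Proposition~\ref{prop_regular} loses a power in each stage. We
do not know whether the time is polynomial in $m$.

For Haar-distributed orthonormal weights and a general spectrum, it
remains open whether the time is polynomial in $n$ and $1/\delta$.
Theorem~\ref{thm_distinct} shows that a proof cannot rest on a bound
which holds along every trajectory.

\subsection{Minor Issues}

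The choice of $\sigma$ requires a lower bound on the gap. We have not
analyzed online versions of the rule. The constructions of
section~\ref{sec_slow} rely on exactly equal variances within each
site, so they are statements on exact arithmetic. We have no instance
with distinct eigenvalues where \emph{all} units converge to
eigenvectors after a comparable delay.

\section{Conclusion}

The slow convergence of N2S for close eigenvalues is not an
unavoidable consequence of its symmetry. It occurs when units of
almost equal variance have to divide an eigenspace among themselves.
Sufficiently small random weights avoid this situation: their random
waiting times provide the order which other rules build into the
network. For a fixed number of units, the gap then enters as it does
for a single Oja unit, up to a logarithm. Conversely, if units of
equal variance are coupled in a chain, the additional fixed points of
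a complete network can hold the rule, and with it Wegner's flow, for a
time which exceeds every fixed tower of exponentials in the dimension,
although the correct result is finally reached.

\appendix

\section{Lemmata}

\subsection{Locked Units}

Recall that $\Delta_a$ is $\lambda_1+\ldots+\lambda_a$ minus the sum
of the $a$ largest variances $d_j$.

\begin{lemma}\label{lem_monotone}
If $\|W(0)\|\leq1$, the solution of (\ref{eq_N2S}) exists and
satisfies $\|W(t)\|\leq1$ for all $t\geq0$, and each $\Delta_a$ is
non-increasing.
\end{lemma}

\begin{proof}
With $N=WDW^T$, the matrix $Q=I-WW^T$ obeys $\dot Q=-NCQ-QCN$. Hence
$Q(t)=XQ(0)X^T$, where $\dot X=-NCX$ and $X(0)=I$. So $Q$ remains
positive semidefinite, and the solution is global. Using
$|Cw_j|^2\geq|W^TCw_j|^2=\sum_kH_{jk}^2$ we find
\[
  \dot d_j=2d_j|Cw_j|^2-2\sum_kd_kH_{jk}^2
  \geq2\sum_k(d_j-d_k)H_{jk}^2 .
\]
Sum over any set of $a$ units with the largest variances. The terms
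with $k$ in this set cancel, and the others are non-negative. Thus the
right derivative of $\Delta_a$ is never positive.
\end{proof}

\begin{lemma}\label{lem_lock}
Let $C$ be diagonal with descending elements and $\|W\|\leq1$. Suppose
that $\lambda_a-\lambda_{a+1}\geq\delta$ and $\Delta_a\leq\nu$ for
$a=1,\ldots,r$. Sort the units by descending variance and choose their
signs such that $W_{aa}\geq0$ for $a\leq r$. Then $W$ has Frobenius
distance at most $\sqrt{5n\nu/\delta}$ from the block-diagonal matrix
formed by $I_r$ and the lower right block of $W$.
\end{lemma}

\begin{proof}
For $a\leq r$ put $\pi_b=\sum_{j\leq a}W_{bj}^2\in[0,1]$ and
$\mu_a=\sum_{b\leq a}(1-\pi_b)$. Since $\sum_b\pi_b\leq a$, we have
$\sum_{b>a}\pi_b\leq\mu_a$ and
\[
  \nu\geq\Delta_a
  =\sum_{b\leq a}\lambda_b(1-\pi_b)-\sum_{b>a}\lambda_b\pi_b
  \geq\delta\mu_a .
\]
Rows and columns of $W$ have length at most $1$. So the squares of the
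elements with exactly one index in $\{1,\ldots,a\}$ sum to at most
$2\mu_a$. The squares of all $W_{bj}$ with $b\neq j$ and
$\min(b,j)\leq r$ therefore sum to at most $2r\nu/\delta$. Finally,
\[
  \sum_{a\leq r}(1-W_{aa})^2\leq\sum_{a\leq r}(1-W_{aa}^2)
  \leq\mu_r+2r\nu/\delta. \qedhere
\]
\end{proof}

\subsection{Waiting Units}

Here $C$ is diagonal, of size at most $n$, with diagonal elements in
$[1/\kappa,1]$ of which the first, $\lambda$, is the largest.

\begin{lemma}\label{lem_free}
For $y\neq0$ we have $1\leq2|y|^2B(y)\leq\kappa^2$. Now let
$K\geq2n\kappa$, $|y|\leq K^2$, and $|e_1^Ty|\geq1/K$. Then $B$,
$|\nabla B|$, $1/|\nabla B|$, and $\|\nabla^2B\|$ are at most
$\poly(K)$ at $y$. If in addition $0\leq\tau\leq B(y)-1/(2K)$, the
following statements hold.
\begin{enumerate}
\item $|\phi_\tau(y)|\leq\kappa\sqrt K$.
\item The first two derivatives of $\phi_\tau$ at $y$ are bounded by
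  $\poly(K)$, and all singular values of its Jacobian are at least $1$.
\item A curve which starts at $y$ and solves (\ref{eq_free}) on
  $[0,\tau]$, up to an error whose norm has integral
  $h\leq1/\poly(K)$, stays within $O_K(h)$ of the exact solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Along (\ref{eq_free}), the derivative of $|y|^{-2}$ lies in
$[-2,-2/\kappa^2]$. This gives the bounds on $B$. Together with
$B(\phi_\tau(y))=B(y)-\tau$ it gives the first item. Since $B$ is
homogeneous of degree $-2$, we have $|\nabla B|\geq2B/|y|$. The upper
bounds on the derivatives of $B$ follow by differentiating
(\ref{eq_B}) under the integral, because
$\|Ce^{2Cs}\|\leq K^2\,y^TCe^{2Cs}y$.

The vector field (\ref{eq_free}) has the Jacobian
$(y^TCy)C+2Cyy^TC$. It is symmetric and positive semidefinite, so the
singular values of the linearized flow are at least $1$. Its norm is
at most $3\lambda\,y^TCy$, which is the derivative of $3\ln|e_1^Ty|$
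along the solution. All propagators of the linearized equation on
$[0,\tau]$ are therefore bounded by $(\kappa K^{3/2})^3$. The time
$\tau$ and the second derivative of the vector field near the solution
are at most $\poly(K)$. The remaining claims follow by variation of
constants.
\end{proof}

The next lemma factors the drag on a waiting unit into a rotation and
a contraction. For $\beta=0$, the rotation (\ref{eq_R}) is the
parallel transport of \citet{Kato50}.

\begin{lemma}\label{lem_transport}
Let $\bar w$, $u$, $\beta$, and $R$ be given by (\ref{eq_oja}) and
(\ref{eq_R}), and put $M=I+(\beta-1)uu^T$.
\begin{enumerate}
\item The solution of $\Psi'=-\bar w\bar w^TC\Psi$, $\Psi(0)=I$, is
  $\Psi(s)=M(s)R(s)M(0)^{-1}$.
\item If each element of $w_0$ is multiplied by a factor in
  $[1-h,1+h]$ with $h\leq\frac14$, then $R(s)$ changes by $O(nh)$ in
  norm, with an absolute constant and uniformly in $s\geq0$.
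\end{enumerate}
\end{lemma}

\begin{proof}
With $\mu=u^TCu$ we have $u'=Cu-\mu u$ and
$\beta'=-\mu\beta(1-\beta^2)$. Let $A$ be the generator in
(\ref{eq_R}). Using $u^Tu'=0$ we compute
\[
  M'+MA=\beta'uu^T-(1-\beta^2)\,uu'^T
  =-(1-\beta^2)\,u\,(\mu u+u')^TM=-\bar w\bar w^TCM .
\]
This proves the first item.

For the second item, we mark perturbed quantities by a tilde. By
(\ref{eq_oja}), $\beta$ and each element $u_a$ of $u$ change by a
factor $1+O(h)$. Since $u_a'=(\lambda_a-\mu)u_a$, we get
\[
  |\tilde\mu-\mu|
  =\Bigl|\sum_a(\lambda_a-\mu)(\tilde u_a^2-u_a^2)\Bigr|
  =O(h)\sum_a|u_a'|\,|u_a|=O(h|u'|).
\]
Therefore $|\tilde u'-u'|=O(h|u'|)$ and $\|\tilde A-A\|=O(h|u'|)$. As
$\mu'=2|u'|^2\geq0$, each $u_a'$ changes its sign at most once, while
$u_a$ keeps its sign. Thus $\int_0^\infty|u'|\,ds\leq2n$. Both
generators are skew-symmetric, so
$\|\tilde R-R\|\leq\int\|\tilde A-A\|\,ds=O(nh)$.
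\end{proof}

\subsection{Further Lemmata}

\begin{lemma}\label{lem_gauss}
Let $K\geq2n$ and let $\cA\subset[-K,K]^n$ be a Borel set. Let $f$ be
twice continuously differentiable with $\|\nabla^2f\|\leq K$ within
distance $1/K$ of $\cA$, and let $|\nabla f|\geq1/K$ on $\cA$. For a
standard Gaussian vector $x$, every real $b$, and every $h>0$,
\[
  \Pr\{x\in\cA,\ |f(x)-b|\leq h\}\leq\poly(K)\,h .
\]
\end{lemma}

\begin{proof}
The set $\cA$ is covered by the $n$ subsets on which
$|\partial_af|\geq K^{-2}$. Fix $a$ and all coordinates except $x_a$,
and cut $[-K,K]$ into $\poly(K)$ intervals of length at most
$K^{-3}/2$. On an interval which meets subset $a$, we have
$|\partial_af|\geq K^{-2}/2$ throughout. The part of this interval
where $|f-b|\leq h$ thus has length at most $4K^2h$. The density of
$x_a$ is at most $1$. It remains to sum over the intervals and over
$a$.
\end{proof}

\begin{lemma}\label{lem_tower}
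Let $Z_1\geq\ldots\geq Z_k>0$ be locally Lipschitz and unbounded on
$t\geq0$, with $Z_1(0)\leq1/144$. Let $A_1,A_2>0$. Suppose that,
almost everywhere, $\dot Z_j\leq A_1Z_j^2$, and that
$\dot Z_{j+1}\leq-A_2Z_{j+1}$ whenever $Z_j\leq1/12$. Let $T_j$ be the
first time at which $Z_j=1/12$, and let $T_0=0$. Then
\[
  T_{j+1}\geq T_j+\frac{132}{A_1}\,e^{A_2T_j}.
\]
If $A_2\leq1$ and $A_1\leq44A_2$, then $T_k\geq\tow(k)$.
\end{lemma}

\begin{proof}
We have $1/Z_{j+1}(T_j)\geq144\,e^{A_2T_j}$. The function $1/Z_{j+1}$
decreases with speed at most $A_1$ and has to reach the value $12$.
This gives the recursion. Under the additional assumptions,
$x_j=A_2T_j\leq T_j$ satisfies $x_1\geq3$ and $x_{j+1}\geq e^{x_j}$.
\end{proof}

\end{document}
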